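# EXPANSIONS WITH REGARD TO A DICTIONARY AND THE $1/(m\log m)$ BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series $\sum c_jg_j$ with terms from a dictionary $\mathcal D$ gains one term at a time and cannot revise its earlier terms. We study what this costs, in comparison with best $m$-term approximation, on the closed symmetric convex hull $A_1(\mathcal D)$ in a Hilbert or Banach space. Assume that the $m$-term error on the hull is $O(m^{-r})$ uniformly over all subdictionaries. This holds, for instance, if the entropy numbers of $A_1(\mathcal D)$ are $O(m^{-r})$.

For $r<1$ nothing is lost: each $f\in A_1(\mathcal D)$ has an expansion with error $O(m^{-r})$. For $r>1$ it has an expansion with error $O(1/(m\log m))$. The latter rate is a barrier: no rate $o(1/(m\log m))$ holds on all of $A_1(\mathcal D)$ unless the $m$-term errors decay faster than every power. For $r>1$ we also characterize the elements that have expansions of order $m^{-\theta}$, $0<\theta<1$. For $r=1$ we obtain $O(m^{-1}\log^2m)$ and show that $O(1/m)$ can fail. The exact order in this case is left open.

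## 1. Introduction

Let $X$ be a real Banach space. By a dictionary we mean a set $\mathcal D\subset X$ of unit vectors with dense linear span. A subset of $\mathcal D$ is regarded as a dictionary in its own closed span. Write $A_1(\mathcal D)$ for the closed convex hull of $\pm\mathcal D$, and $|h|_1$ for the least $M$ such that $h\in MA_1(\mathcal D)$. Let $\Sigma_m$ consist of the linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(\mathcal D):=\sup_{f\in A_1(\mathcal D)}\ \inf_{S\in\Sigma_m}\|f-S\|,\qquad K(f,t):=\inf_h\big(\|f-h\|+t|h|_1\big).$$

An *expansion* of $f$, with partial sums $S_m$ and residuals $f_m:=f-S_m$, is a series
$$f\sim\sum_{j=1}^\infty c_jg_j,\qquad c_j\in\mathbb R,\quad g_j\in\mathcal D. \tag{1}$$
The elements $g_j$ may repeat. We call a positive sequence $\{\delta_m\}$ *attainable* if every $f\in A_1(\mathcal D)$ has an expansion with $\|f_m\|=O(\delta_m)$. The constant may depend on $f$.

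The best studied expansions are the greedy ones in a Hilbert space, where $g_j$ maximizes $|\langle f_{j-1},g\rangle|$. For the Pure Greedy Algorithm, DeVore and Temlyakov (1996) obtained the rate $m^{-1/6}$. Sil′nichenko (2004) reached the exponent $0.182\ldots$, and Klusowski and Siegel (2023) showed that it is sharp. Smaller coefficients do better. Temlyakov (2007) obtained every exponent below $1/4$. Nelson and Temlyakov (2013) obtained $2/7$ and asked for the best possible rate of greedy expansions. Klusowski and Siegel (2023) note that Sil′nichenko's method gives exponents approaching about $0.305$.

Methods that recompute their coefficients are much faster. In a Hilbert space $\sigma_m(\mathcal D)\le m^{-1/2}$ by Maurey's argument (see Pisier (1981)). Many dictionaries allow higher powers, as Siegel and Xu (2024) showed for shallow neural networks. Let $\varepsilon_m$ be the infimum of the radii for which $2^m$ balls cover $A_1(\mathcal D)$. Li and Siegel (2024) proved that the Orthogonal Greedy Algorithm converges at the rate $O(\varepsilon_m)$ in a Hilbert space. Its approximants, however, are not the partial sums of one series.

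A greedy expansion is thus restricted in two ways: by its selection rule, and by being a series. This paper is about the second restriction.

**Problem 1.1.** *Given $\mathcal D$, find the best attainable rate when both $\{g_j\}$ and $\{c_j\}$ in (1) may be chosen freely.*

Lower estimates for this problem apply to greedy expansions with any choice of coefficients. Our upper estimates use a different selection of the $g_j$. They are stated in terms of the numbers
$$\beta_n(\mathcal D):=\sup_{g_1,\dots,g_n\in\mathcal D}\ \min\Big\{\Big\|\sum_{i=1}^na_ig_i\Big\|:\ \sum_{i=1}^n|a_i|=1\Big\},$$
under the assumption that, for some $B,r>0$,
$$\beta_n(\mathcal D)\le Bn^{-r},\qquad n=1,2,\dots. \tag{2}$$
The following proposition explains this assumption.

**Proposition 1.2.** *Let $r>0$. Condition (2) holds with some $B$ if and only if $\sup_{\mathcal D'\subset\mathcal D}\sigma_m(\mathcal D')=O(m^{-r})$. Moreover, $\beta_n(\mathcal D)\le6\varepsilon_n$ for every dictionary.*

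Compactness is not necessary for (2). Random signs give it with $r=1-1/p$ for every dictionary in a space of type $p>1$. For indicators of half-spaces of $\mathbb R^d$, $d\ge2$, in the uniform norm, the discrepancy bound of Matoušek (1995) gives it with $r=\frac12+\frac1{2d}$.

Our first result is a Jackson inequality that holds for all partial sums of a single series. Denote
$$\rho(m):=\begin{cases}m^{-r},&r<1,\\ m^{-1}\log^2(2m),&r=1,\\ m^{-1},&r>1.\end{cases}$$

**Theorem 1.3.** *Assume (2). Then every $f\in X$ has an expansion with*
$$\|f_m\|\le C(B,r)\,K(f,\rho(m)),\qquad m=1,2,\dots.$$
*In particular, if $r<1$ and $f\in A_1(\mathcal D)$, then $\|f_m\|\le C(B,r)m^{-r}$.*

For $r>1$ the rate on $A_1(\mathcal D)$ can be improved by a logarithm.

**Theorem 1.4.** *Assume (2) with $r>1$. Then every $f\in A_1(\mathcal D)$ has an expansion with*
$$\|f_m\|\le\frac{C(B,r)}{m\log(2m)},\qquad m=1,2,\dots.$$

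The expansion is given by Algorithm 1. We call $\sum|a_i|$ the *weight* of a combination $\sum a_ig_i$.

> **Algorithm 1: Averaged Expansion**
>
> **Input:** $f\in A_1(\mathcal D)$, $\ \theta\in(1/r,1)$. Set $G_0:=0$.
>
> **for** $j\ge1$ **do**
>
> - *Approximate:* find $P_j\in\Sigma_{2^j}$ of weight at most $1$ with $\|f-P_j\|\le C2^{-jr}$ (Lemma 2.3).
> - *Average:* let $G_j$ be the mean of the $P_i$ with $\theta j\le i\le j$.
> - *Order:* split and order the terms of $G_j-G_{j-1}$ (Lemma 2.4), and append them to the series.

The order in Theorem 1.4 does not improve as $r$ grows. The next theorem, which does not assume (2), shows that it cannot.

**Theorem 1.5.** *Let $\mathcal D$ be any dictionary and let $\{\delta_m\}$ be attainable.*

*(i) If $\delta_m=o(1/(m\log m))$, then $\sigma_m(\mathcal D)=O(m^{-s})$ for every $s>0$.*

*(ii) Suppose that $\sigma_m(\mathcal D)\ge cm^{-s}$ for some $c,s>0$ and all $m\ge1$. Then for every integer $\lambda>\max(s,1)$,*
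$$\liminf_{n\to\infty}\sum_{m=n}^{n^\lambda}\delta_m>0.$$
*If also $m\delta_m$ is nonincreasing, then $\delta_m\ge c'/(m\log 2m)$ for some $c'>0$ and all $m$.*

These theorems solve Problem 1.1 for dictionaries of exact order $r\ne1$, in the sense of (i) below. For $r>1$ they also identify the approximation classes of series.

**Corollary 1.6.** *Assume (2).*

*(i) If $r\neq1$ and $\sigma_m(\mathcal D)\ge cm^{-r}$ for some $c>0$ and all $m\ge1$, then*
$$\delta_m:=\max\Big\{m^{-r},\ \frac1{m\log 2m}\Big\}$$
*is attainable, and no sequence that is $o(\delta_m)$ is attainable.*

*(ii) If $r>1$ and $0<\theta<1$, then $f\in X$ has an expansion with $\|f_m\|=O(m^{-\theta})$ if and only if $K(f,t)=O(t^\theta)$ as $t\to0$.*

At $r=1$, Theorem 1.3 loses a factor $\log^2m$. We do not know the smallest factor that works for all dictionaries, but it is unbounded.

**Theorem 1.7.** *There are a dictionary in a Hilbert space with $\beta_n(\mathcal D)\le8/n$, and an $f\in A_1(\mathcal D)$, such that no expansion of $f$ has $\|f_m\|=O(1/m)$.*

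For concrete dictionaries the barrier can apply to individual smooth functions. Let $\Omega$ be the open unit ball of $\mathbb R^d$, let $X=L_2(\Omega)$, and for an integer $k\ge1$ let
$$\mathcal P:=\{(\omega\cdot x+t)_+^k:\ |\omega|=1,\ |t|\le2\}.$$
As is customary, these functions are not normalized. An expansion in $\mathcal P$ is a shallow network grown one neuron at a time, with all earlier weights frozen.

**Theorem 1.8.** *(i) Every $f\in A_1(\mathcal P)$ has an expansion with*
$$\|f_m\|\le C(d,k)\begin{cases}m^{-\frac12-\frac{2k+1}{2d}},&d>2k+1,\\ (m\log 2m)^{-1},&d<2k+1.\end{cases}$$
*(ii) For any $d$, suppose that $f\in C^{k+1}(\mathbb R^d)$ does not agree on $\Omega$ with a polynomial of degree at most $k$. Then every expansion of $f$ satisfies*
$$\limsup_{m\to\infty}\ m\log m\,\|f_m\|\ge c(f,k)>0.$$

Every function in $C^\infty(\mathbb R^d)$ lies in a multiple of $A_1(\mathcal P)$. So for $d\le2k$ the best rate for each such function, apart from the polynomials excluded in (ii), is exactly $1/(m\log m)$. For example, $x^2$ is approximated on $(-1,1)$ by $m$ functions $(\pm x+t)_+$ with error $O(m^{-2})$, while the best rate of a series is $1/(m\log m)$.

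In Hilbert spaces, the case $r=1/2$ of Theorem 1.3 can also be derived from Maurey's estimate and the rearrangement lemma of Kadets (1954). The new range is that of dictionaries whose exponent exceeds the one supplied by the space. Our tools come from discrepancy theory. Thinning of convex combinations by signs appears in Matoušek (1996). Lemma 2.4 is of Steinitz type, and its closest predecessor is the theorem of Banaszczyk (1990) for Hilbert–Schmidt ellipsoids. Harvey and Samadi (2014) used the Steinitz lemma to order equal-weight samples, and Owen (2016) found an obstruction at the rate $1/m$ for extensible equal-weight quadrature. In those two settings all weights are rescaled when a point is added.

Section 2 treats finite sums. Section 3 proves Theorems 1.3 and 1.4, and Section 4 contains the lower estimates.

## 2. Halving and ordering of finite sums

In this section and the next we assume (2), and $C$ denotes constants depending only on $B$ and $r$. Of the normalization we use only $\|g\|\le1$.

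Call $v=\lambda g$, with $g\in\mathcal D$ and $|\lambda|\le1$, a *short vector*. For short vectors $v_1,\dots,v_n$ write $Ta:=\sum a_iv_i$. Then
$$\|Ta\|\le Bn^{-r}\|a\|_1\quad\text{for some }a\ne0. \tag{3}$$
This is clear if some $\lambda_i$ vanishes. Otherwise, divide the coefficients given by (2) by the $\lambda_i$, which does not decrease their weight.

**Lemma 2.1.** *Let $v_1,\dots,v_n$ be short vectors and let $k\in[16,n]$ be real. There is $x\in[-1,1]^n$ with $\sum x_i=0$ and with at most $k$ coordinates in $(-1,1)$, such that*
$$\|Tx\|\le CE(k,n),\qquad E(k,n):=\begin{cases}n^{1-r},&r<1,\\ \log(2n/k),&r=1,\\ k^{1-r},&r>1.\end{cases}$$
*At least $n/2-k$ coordinates of $x$ equal $1$, and at least $n/2-k$ equal $-1$.*

The last sentence follows from the other properties, because the two counts differ by at most $k$ and add up to at least $n-k$. We first give a short constructive proof for Hilbert spaces. It is a walk of the kind used by Beck and Fiala (1981) and Bansal et al. (2019).

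*Proof in a Hilbert space.* Start from $x=0$ and let $J:=\{i:|x_i|<1\}$. While $|J|>k$, make the following move. Put $n_l:=2^{-l}n$, and say that the move belongs to phase $l$ if $n_l/2<|J|\le n_l$.

Apply (3) on two disjoint subsets of $J$ of size $\lfloor|J|/2\rfloor>n_l/6$. A combination of the two resulting vectors gives $a\ne0$, supported on $J$, with $\sum a_i=0$ and
$$\|Ta\|\le B(n_l/6)^{-r}\|a\|_1\le\mu_l\|a\|_2,\qquad\mu_l:=6^rBn_l^{1/2-r}.$$
The function $t\mapsto\|T(x+ta)\|^2-\mu_l^2\|x+ta\|_2^2$ is therefore concave. At one endpoint of the interval $\{t:x+ta\in[-1,1]^n\}$ it is no larger than at $t=0$. Move to that endpoint. This decreases $|J|$.

At most $n_l$ coordinates change during phase $l$. Hence $\|x\|_2^2$ grows by at most $n_l$, and $\|Tx\|^2$ by at most $\mu_l^2n_l=Cn_l^{2-2r}$. Only phases with $n_l>k$ occur, so at the end
$$\|Tx\|\le C\sum_{l:\,n_l>k}n_l^{1-r}\le CE(k,n).\qquad\square$$

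In a general space we use the following lemma.

**Lemma 2.2.** *For $n\ge16$ short vectors there is $x\in\{-1,0,1\}^n$ with $\sum x_i=0$, with at least $n/10$ nonzero coordinates, and with $\|Tx\|\le Cn^{1-r}$.*

To deduce Lemma 2.1, apply Lemma 2.2 repeatedly to the coordinates that are still zero, as long as there are more than $k$ of them. Their number is multiplied by at most $9/10$ each time, so the errors add up to at most $CE(k,n)$.

The proof combines the cell counting of Rudelson and Vershynin (2006) with the pigeonhole argument of Beck (1981). Relations between volume and balancing in general norms were studied by Dadush et al. (2018). Let $N(V,W)$ be the least number of translates of $W$ that cover $V$, and let $B_2^n$ be the Euclidean unit ball. We use the duality theorem of Artstein, Milman and Szarek (2004): there are absolute constants $\alpha,\gamma>0$ such that every origin-symmetric convex body $W\subset\mathbb R^n$, with polar $W^\circ$, satisfies
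$$\log N(B_2^n,\alpha W^\circ)\le\gamma\log N(W,B_2^n). \tag{4}$$

*Proof of Lemma 2.2.* The set
$$F:=\{(\phi(v_1),\dots,\phi(v_n)):\ \|\phi\|_{X^*}\le1\}$$
is compact, convex and symmetric, and its support function is $\|Ta\|$. Let $F_I$ be its projection on the coordinates in $I$. If $F_I$ contains a translate of $[0,t]^I$, then it contains $[-t/2,t/2]^I$. In that case $\|Ta\|\ge\frac t2\|a\|_1$ for all $a$ supported on $I$, and (3) gives
$$t\le2B|I|^{-r}. \tag{5}$$

*Step 1: counting cells.* Fix a grid $y+t\mathbb Z^n$. A *cell* is a set $\prod_{i\in I}[z_i,z_i+t]\subset\mathbb R^I$ with $z_i\in y_i+t\mathbb Z$. There is one cell with $I=\emptyset$. A subset $A$ of the grid *surrounds* a cell if, for every $I'\subset I$, some $u\in A$ has $u_i\ge z_i+t$ on $I'$ and $u_i\le z_i$ on $I\setminus I'$. Comparing support functions shows that the cell then lies in the convex hull of the projection of $A$.

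A finite nonempty $A$ surrounds at least $|A|$ cells. This is clear for one point. Otherwise split $A$ into nonempty parts $A_-=\{u:u_i\le z\}$ and $A_+=\{u:u_i\ge z+t\}$, with $z\in y_i+t\mathbb Z$. A cell surrounded by either part is surrounded by $A$. A cell surrounded by both parts does not involve the coordinate $i$, and its product with $[z,z+t]$ is surrounded by $A$ but by neither part. The claim follows by induction.

*Step 2: volumes.* Let $V_n$ be the supremum of $\operatorname{vol}F$ over all choices of $n\ge1$ short vectors, and let $V_0:=1$. Take $t:=3B(n/2)^{-r}$. By averaging over $y$, some grid has at least $t^{-n}\operatorname{vol}F$ points in $F$. By (5), these points surround no cell with $|I|\ge n/2$. For a smaller $I$ they surround at most $t^{-|I|}V_{|I|}$ cells. Thus
$$V_n\le\sum_{j<n/2}\binom njV_j\,t^{n-j}.$$
Put $M:=36(2e)^{2r}$. Since $(n/j)^j\le e^n$, induction on $n$ gives
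$$V_n\le2^nM^{n/2}e^{rn}(3\cdot2^r)^n(Bn^{-r})^n=(MBn^{-r})^n. \tag{6}$$

*Step 3: covering.* Adding a coordinate segment of length $s$ to a convex set increases its volume by $s$ times the volume of its projection along that segment. Hence
$$\operatorname{vol}(F+[0,s]^n)=\sum_Is^{n-|I|}\operatorname{vol}F_I.$$
Put $\eta:=1/(20\gamma)$ and choose $C_\eta$ with $u^r\le C_\eta e^{\eta u}$ for $u\ge1$. Let $s:=C_\eta\eta^{-1}MBn^{-r}$. By (6), $s^{-j}V_j\le\eta^je^{\eta n}$ for $0\le j\le n$. So a subset of $F$ with mutual $\ell_\infty$ distances greater than $s$ has at most
$$\sum_{j=0}^n\binom njs^{-j}V_j\le(1+\eta)^ne^{\eta n}\le e^{2\eta n}$$
points. It follows that the body $W:=(F+sB_2^n)/(2s\sqrt n)$ satisfies $N(W,B_2^n)\le e^{2\eta n}$. On $W^\circ$ we have $\|Ta\|\le2s\sqrt n$. By (4), the set $\{-1,1\}^n\subset\sqrt nB_2^n$ is covered by at most $e^{n/10}$ translates of $\{a:\|Ta\|\le2\alpha sn\}$.

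*Step 4: pigeonhole.* Some translate contains at least $2^ne^{-n/10}/(n+1)$ sign vectors with the same sum of coordinates. By Hoeffding's inequality, a Hamming ball of radius $n/10$ has at most $2^ne^{-0.32n}$ points, which is fewer when $n\ge16$. So two of these vectors, $\xi$ and $\xi'$, differ in more than $n/10$ places. Take $x:=(\xi-\xi')/2$. Then $\|Tx\|\le2\alpha sn=Cn^{1-r}$. $\square$

The first use of Lemma 2.1 is approximation with bounded weight.

**Lemma 2.3.** *For $f\in A_1(\mathcal D)$ and $n\ge1$ there is a combination $P$ of at most $n$ elements of $\mathcal D$, of weight at most $1$, with $\|f-P\|\le Cn^{-r}$.*

*Proof.* For $n<128$ take $P=0$. Otherwise start from any finite combination $\sum a_ig_i$ of weight at most $1$ within $n^{-r}$ of $f$. Suppose it has $N>n$ nonzero terms. Its $N':=\lceil N/2\rceil$ smallest coefficients are at most $2/N$ in modulus. Apply Lemma 2.1, with $k=N'/4$, to the corresponding short vectors $Na_ig_i/2$.

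Replace these $a_i$ by $a_i(1\pm x_i)$, choosing the common sign so that the weight does not increase. At least $N'/4\ge N/8$ terms disappear, and the sum moves by at most $CN^{-r}$. Repeat until at most $n$ terms remain. The errors are dominated by a geometric series with sum $Cn^{-r}$. $\square$

*Proof of Proposition 1.2.* Condition (2) passes to subsets with the same $B$, so Lemma 2.3 gives one implication. For the other, let $\mathcal D'=\{g_1,\dots,g_{2m}\}$ consist of distinct elements and let $f=\frac1{2m}\sum g_i$. Subtracting an $m$-term combination from $\mathcal D'$ leaves a combination of weight at least $1/2$. Hence $\beta_{2m}(\mathcal D)\le2\sup_{\mathcal D'}\sigma_m(\mathcal D')$. This suffices, since $\beta_n$ is nonincreasing.

Finally, suppose that $\|\sum_{i\le n}a_ig_i\|\ge\beta\|a\|_1$ for all $a$. By comparison of volumes, the unit ball of $\ell_1^n$ contains at least $3^n$ points at mutual distances at least $1/3$. If $2^n$ balls of radius $\varepsilon$ cover $A_1(\mathcal D)$, then the images of two of these points lie in one ball. So $\beta/3\le2\varepsilon$. $\square$

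The second use of Lemma 2.1 is to order a sum. We allow a few terms to be split at each stage, and for $r>1$ this makes the errors of the stages summable.

**Lemma 2.4.** *Let $h$ be a combination of at most $N$ elements of $\mathcal D$, of weight at most $L$. Then $h=\sum_{j=1}^{4N}c_jg_j$ with $g_j\in\mathcal D$, where every partial sum lies within $CL\rho(N)$ of the segment $[0,h]$.*

*Proof.* By homogeneity let $L=N$. Splitting each coefficient $a_i$ into $\lceil|a_i|\rceil$ equal parts, we write $h$ as a sum of at most $2N$ short vectors. Define
$$n_0:=2N,\qquad n_{l+1}:=n_l/2+\sqrt{n_l},$$
and let $q$ be the first index with $n_q<256$. For $l<q$ we have $n_{l+1}\le\frac9{16}n_l$.

At level $l$ we shall have an ordered list of $2^l$ groups with total sum $h$, each consisting of at most $n_l$ short vectors. Let $d_l$ be the largest distance from $[0,h]$ of the sum of an initial run of whole groups. At level $0$ there is one group, and $d_0=0$.

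Let $l<q$. Pad each group with zeros to size $\lfloor n_l\rfloor$ and apply Lemma 2.1 with $k=\sqrt{n_l}$. Replace the group $\{v_i\}$ by the two consecutive groups
$$\Big\{\frac{1+x_i}2v_i\Big\},\qquad\Big\{\frac{1-x_i}2v_i\Big\},$$
discarding zeros. Each has at most $n_{l+1}$ members. The partial sum between them differs by $\frac12Tx$ from the midpoint of the two neighbouring old partial sums. Distance to a segment is a convex function, so
$$d_{l+1}\le d_l+CE(\sqrt{n_l},n_l).$$
Summing over $l$, we get $d_q\le CN^{1-r}$ for $r<1$, and $d_q\le C\log^2(2N)$ for $r=1$. For $r>1$ we get $d_q\le C\sum_{l<q}n_l^{(1-r)/2}\le C$.

Order each final group arbitrarily. Every partial sum is then within $d_q+256\le CN\rho(N)$ of the segment. Since $\sum_{l<q}n_l^{-1/2}\le1/4$, the number of terms is at most
$$2^qn_q=2N\prod_{l<q}\big(1+2n_l^{-1/2}\big)\le2Ne^{1/2}<4N.$$
Add terms with zero coefficients to reach $4N$. $\square$

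## 3. Rate of convergence of expansions

Suppose that $G_0=0$ and that, for each $j\ge0$, the difference $G_{j+1}-G_j$ is a combination of at most $2^{j+2}$ elements of $\mathcal D$, of weight at most $L_j$. Order each difference by Lemma 2.4 and concatenate the results. Block $j$ of the resulting series occupies the places $16(2^j-1)<m\le16(2^{j+1}-1)$. For these $m$ we have $2^j\le m\le2^{j+5}$ and
$$\|f_m\|\le\max\{\|f-G_j\|,\|f-G_{j+1}\|\}+CL_j\rho(2^j). \tag{7}$$

*Proof of Theorem 1.3.* Let $f\ne0$ and $K_j:=K(f,\rho(2^j))$. Since $\|h\|\le|h|_1$, we have $K(f,t)\ge\min(1,t)\|f\|$. Thus $K_j>0$ and $\|f-G_0\|\le CK_0$.

For $j\ge1$ choose $h_j$ with
$$\|f-h_j\|+\rho(2^j)|h_j|_1\le2K_j.$$
Lemma 2.3 gives $G_j\in\Sigma_{2^j}$, of weight at most $|h_j|_1$, with
$$\|h_j-G_j\|\le C2^{-jr}|h_j|_1\le CK_j.$$
The inequality $K(f,ut)\le\max(1,u)K(f,t)$ shows that $K_j$, $K_{j+1}$ and $K(f,\rho(m))$ are comparable for $m$ in block $j$. So (7) applies with $L_j\le CK_j/\rho(2^j)$, and it gives the theorem. $\square$

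Now let $r>1$ and $f\in A_1(\mathcal D)$. The approximants of Lemma 2.3 have error $O(2^{-jr})$, far below the last term of (7), which is of order $L_j2^{-j}$. De la Vallée Poussin averaging trades this spare accuracy for a smaller $L_j$.

*Proof of Theorem 1.4.* Take $P_j$ and $G_j$ from Algorithm 1, and let $I_j$ be the set of integers in $[\theta j,j]$. Since $\theta r>1$,
$$\|f-G_j\|\le C2^{-\theta rj}\le\frac{C2^{-j}}{j+1},\qquad j\ge0.$$
For $j\ge1$, the set $I_{j+1}$ is obtained from $I_j$ by adding one element and removing at most one. The uniform distributions on these two sets are therefore at $\ell_1$ distance
$$\frac2{|I_{j+1}|}\le\frac2{(1-\theta)(j+1)}.$$
Each $P_i$ has weight at most $1$. So $G_{j+1}-G_j$ has weight at most $C/(j+1)$, and it involves at most $\sum_{i\le j+1}2^i<2^{j+2}$ elements. The same is true of $G_1-G_0=P_1$. By (7), $\|f_m\|\le C2^{-j}/(j+1)$ in block $j$, as required. $\square$

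**Remark 3.1.** For $f\in A_1(\mathcal D)$ in a Hilbert space, the construction needs only greedy steps and linear algebra, provided that $B$ and $r$ are known and greedy maximizers exist. The initial combination in Lemma 2.3 is supplied by $O(n^{2r})$ steps of the Relaxed Greedy Algorithm (DeVore and Temlyakov, 1996). The direction $a$ in Lemma 2.1 is found by diagonalizing a Gram matrix on the subspace $\sum a_i=0$.

## 4. Lower estimates

For a normalized dictionary, every expansion satisfies
$$|c_m|=\|f_{m-1}-f_m\|\le\|f_{m-1}\|+\|f_m\|. \tag{8}$$
A fast series can therefore add only a small weight between the places $n$ and $n^\lambda$. To exploit this we first make the constants uniform in $f$.

**Lemma 4.1.** *Let $W_n$, $n\ge2$, be symmetric convex neighbourhoods of zero. Suppose that for each $f\in A_1(\mathcal D)$ there is $R$ with $f\in\Sigma_n+RW_n$ for all $n$. Then there is $R'$ with $A_1(\mathcal D)\subset\Sigma_{2n}+R'W_n$ for all $n$.*

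*Proof.* The closed sets $Y_R:=\bigcap_n\overline{\Sigma_n+RW_n}$, $R=1,2,\dots$, cover the complete metric space $A_1(\mathcal D)$. By Baire's theorem, some $Y_R$ contains a relative neighbourhood of a point $f^*\in A_1(\mathcal D)$. So there is $\tau\in(0,1)$ such that $(1-\tau)f^*+\tau f\in Y_R$ for all $f\in A_1(\mathcal D)$. Since $f^*\in Y_R\subset\Sigma_n+2RW_n$, we may take $R'=4R/\tau$. $\square$

*Proof of Theorem 1.5.* Fix an integer $\lambda\ge2$, let $U$ be the unit ball of $X$, and put $\Delta_n:=\sum_{m=n}^{n^\lambda}\delta_m$. For $n\ge2$ there is $M\in[n,n^\lambda]$ with $\delta_M\le2\Delta_nn^{-\lambda}$. If $\|f_m\|\le R\delta_m$ for all $m$, then by (8)
$$f=S_n+(S_M-S_n)+f_M\in\Sigma_n+2R\Delta_n\big(A_1(\mathcal D)+n^{-\lambda}U\big).$$
By Lemma 4.1, there is $R'$ such that for all $n\ge2$
$$A_1(\mathcal D)\subset\Sigma_{2n}+R'\Delta_n\big(A_1(\mathcal D)+n^{-\lambda}U\big).$$

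Suppose that $R'\Delta_n\le1/2$. Then
$$\sigma_{l+2n}(\mathcal D)\le\tfrac12\big(\sigma_l(\mathcal D)+n^{-\lambda}\big),\qquad l\ge0.$$
Starting from $\sigma_0(\mathcal D)=1$, we obtain $\sigma_{2kn}(\mathcal D)\le2^{-k}+n^{-\lambda}$ for all $k$. In particular,
$$\sigma_{2n\lceil\lambda\log_2n\rceil}(\mathcal D)\le2n^{-\lambda}. \tag{9}$$

In case (i), $\Delta_n\to0$ for every $\lambda$, so (9) holds for all large $n$. By monotonicity, $\sigma_m(\mathcal D)=O(m^{-\lambda/2})$ for every $\lambda$.

In case (ii), (9) is false for all large $n$, so eventually $\Delta_n>1/(2R')$. If $m\delta_m$ is nonincreasing, then $\Delta_n\le\lambda n\delta_n\log n$, which gives the last assertion. $\square$

*Proof of Corollary 1.6.* Attainability in (i) follows from Theorems 1.3 and 1.4. For $r>1$, optimality follows from Theorem 1.5(i). For $r<1$, let $\{\delta'_n\}$ be attainable. Lemma 4.1 with $W_n=\delta_n'U$ gives $\sigma_{2n}(\mathcal D)\le R'\delta'_n$, so $\delta'_n$ is not $o(n^{-r})$.

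In (ii), sufficiency is Theorem 1.3. Necessity follows from (8), which gives
$$K(f,1/m)\le\|f_m\|+\frac{|S_m|_1}m\le\|f_m\|+\frac2m\sum_{j=0}^m\|f_j\|.\qquad\square$$

### 4.1. The critical exponent

We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008) in the following form. There is an absolute $c_0\in(0,1/4]$ such that for all $n\le N$ some $n\times N$ matrix $\Phi$ with unit columns satisfies
$$\|\Phi a\|_2\ge\tfrac12\|a\|_2\quad\text{whenever}\quad|\operatorname{supp}a|\le\frac{c_0n}{\log(eN/n)}. \tag{10}$$

*Proof of Theorem 1.7.* Let $H=\mathbb Re_0\oplus H_1\oplus H_2\oplus\cdots$ with $H_j=\mathbb R^{2^j}$. For an integer $p\ge1$ put $N:=2^{2p}$. For $p<j\le2p$ choose $2^j\times N$ matrices $\Phi_j$ as in (10), with $\Phi_{2p}$ the identity. Let $\mathcal D_p$ consist of the unit vectors
$$\varphi_i:=\kappa e_0+\sum_{p<j\le2p}2^{-j/2}\Phi_je_i,\qquad i=1,\dots,N,$$
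where the column $\Phi_je_i$ is placed in $H_j$ and $\kappa$ normalizes. Let $f^{(p)}$ be the mean of these vectors. Choose $p_s$ with $p_{s+1}\ge2p_s$ and $8^{-s}\log p_s\to\infty$. Set
$$\mathcal D:=\bigcup_{s\ge1}\mathcal D_{p_s},\qquad f:=\sum_{s\ge1}2^{-s}f^{(p_s)},$$
and regard $\mathcal D$ as a dictionary in its closed span.

*The bound for $\beta_n$.* We may assume $n\ge4$. Choose $J$ with $n/4<2^{J+1}\le n/2$, and let $Q$ be the orthogonal projection onto $\bigoplus_{j>J}H_j$. Then $\|Qg\|^2\le2^{-J}<8/n$ for $g\in\mathcal D$.

Given $g_1,\dots,g_n\in\mathcal D$, let $Ta=\sum a_ig_i$. The subspace $\{a:Ta=QTa\}$ has dimension at least $n/2$. Let $\Pi$ be the orthogonal projection onto it, and let $a$ be a standard Gaussian vector in it. Then
$$\mathbb E\|Ta\|^2\le\sum_i\|Qg_i\|^2\le8,\qquad\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\ge\frac n{\sqrt{2\pi}}.$$
Hence $\beta_n(\mathcal D)\le4\sqrt\pi/n<8/n$.

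*The lower estimate.* Suppose that an expansion has $\|f_m\|\le R/m$ for all $m$, with an integer $R$. Fix a large $s$, and write $p=p_s$ and $R_s=2^sR$. Define $a_m\in\mathbb R^N$ by $a_0=(1/N,\dots,1/N)$ and
$$a_m:=\begin{cases}a_{m-1}-2^sc_me_i,&g_m=\varphi_i\in\mathcal D_p,\\ a_{m-1},&g_m\notin\mathcal D_p.\end{cases}$$
For $p<j\le2p$, the component of $2^sf_m$ in $H_j$ is $2^{-j/2}\Phi_ja_m$. Therefore
$$\sum_{p<j\le2p}2^{-j}\|\Phi_ja_m\|_2^2\le R_s^2/m^2. \tag{11}$$
The term $j=2p$ gives $\|a_m\|_1\le NR_s/m$. So $\|a_m\|_1\le1/4$ for $m\ge M:=4NR_s$. On the other hand, $\|a_m\|_1\ge1/2$ for $m\le N/2$, because half of the coordinates are still unchanged.

Fix $j\in(p,2p]$ and put $\ell:=\lfloor c_02^j/(2p-j+1)\rfloor$. For large $p$ we have $1\le\ell\le N/4$. From each of the $\ell$ starting points in $(N/4,N/4+\ell]$, follow the progression with difference $\ell$ until it reaches or passes $M$. Along each progression $\|a_m\|_1$ falls by at least $1/4$. Each vector $a_{m+\ell}-a_m$ has at most $\ell$ nonzero coordinates, so (10) gives
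$$\frac\ell4\le\sum_{N/4<m<M}\|a_{m+\ell}-a_m\|_1\le4\sqrt\ell\sum_{N/4<m\le2M}\|\Phi_ja_m\|_2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{N/4<m\le2M}2^{-j}\|\Phi_ja_m\|_2^2\ge\frac{2^{-j}\ell}{512M}\ge\frac{c_0}{1024M(2p-j+1)}.$$
Summing over $j$ and using (11), we obtain
$$\frac{c_0\log p}{1024M}\le R_s^2\sum_{m>N/4}m^{-2}\le\frac{4R_s^2}N.$$
Thus $\log p_s\le C8^sR^3$ with an absolute constant $C$. For large $s$ this contradicts the choice of $p_s$. $\square$

### 4.2. Ridge functions

*Proof of Theorem 1.8.* (i) The entropy numbers of $A_1(\mathcal P)$ in $L_2(\Omega)$ are $O(n^{-r})$ with $r=\frac12+\frac{2k+1}{2d}$. For $d\ge2$ this is proved by Siegel and Xu (2024). For $d=1$ it is the classical bound of Birman and Solomyak (1967) for functions whose $k$th derivative has bounded variation. Divide $\mathcal P$ by a constant so that it lies in the unit ball. Then Proposition 1.2 and Theorems 1.3 and 1.4 apply, and $r<1$ exactly when $d>2k+1$.

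(ii) Some directional derivative of $f$ of order $k+1$ is nonzero at a point of $\Omega$. After a rotation and a change of sign, $\partial_1^{k+1}f\ge\kappa>0$ on a closed cube $Q=I\times Q'\subset\Omega$. Constants below may depend on $Q$ and $k$. Elements of $\mathcal P$ whose hyperplane $\omega\cdot x+t=0$ meets $Q$ have norms bounded below. For them, (8) holds up to a constant factor.

Let $n\ge2$ and $M:=n^{k+1}$. By Fubini's theorem there is a segment $I\times\{x'\}\subset Q$ on which the $L_2(I)$ norm of $f_M$ is at most $C\|f_M\|$. On this segment, the distributional derivative of order $k+1$ of each $g_j$ is either zero or a point mass of size at most $k!$. It is zero if the hyperplane of $g_j$ misses $Q$.

Divide $I$ into $2n$ equal intervals. Choose $n$ of them whose interiors avoid the point masses of $g_1,\dots,g_n$. Place on each chosen interval a rescaled copy of a fixed smooth bump with values in $[0,1]$, and let $\psi$ be the sum. Then $\int\psi=c>0$ does not depend on $n$, and $\|\psi^{(k+1)}\|_2\le Cn^{k+1}$.

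Differentiate $f=S_n+(S_M-S_n)+f_M$ along the segment $k+1$ times, and test against $\psi$. The term $S_n$ contributes nothing, so
$$c\kappa\le C\sum_{m=n}^M\|f_m\|+Cn^{k+1}\|f_M\|.$$
Suppose that $\|f_m\|\le\eta/(m\log m)$ for all large $m$. Letting $n\to\infty$ gives $c\kappa\le C\eta\log(k+1)$. This bounds $\eta$ from below independently of the expansion. $\square$

Finally, we check that $|f|_1<\infty$ for $f\in C^\infty(\mathbb R^d)$, as stated after Theorem 1.8. On $\Omega$, the elements of $\mathcal P$ with a fixed $\omega$ and $1\le t\le2$ span the polynomials in $\omega\cdot x$ of degree at most $k$. Taylor's formula with integral remainder therefore gives $|\cos(\xi\cdot x+u)|_1\le C(1+|\xi|)^{k+1}$. It remains to multiply $f$ by a smooth cutoff equal to $1$ on $\Omega$ and apply Fourier inversion.
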